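# Globally stable polynomial embeddings of recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defourneau and Petreczky embedded continuous-time recurrent neural networks (RNNs) into rational and polynomial systems, and proposed this as a tool for studying stability. We determine the activation functions for which the larger system can always be chosen globally asymptotically stable when the network is. We consider analytic, globally Lipschitz activations, finite input sets with at least two values, and networks that may have a leak term and start at an exponentially stable equilibrium. The exact condition is that the activation be algebraic and that its minimal polynomial have only one real branch. For local stability, the exact condition is algebraicity. For example, $z/(1+z^2)^\gamma$ with $0<\gamma\le 1/2$ meets the local condition exactly when $\gamma$ is rational, and the global one exactly when $\gamma$ is rational with odd denominator. No bounded strictly increasing activation meets the global condition. The obstructions hold for realizations of any dimension and degree.

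## I. Introduction

A stable linear system remains stable when it is reduced to a minimal realization. Realization theory of RNNs moves in the opposite direction: it adds states until the equations become rational or polynomial. Defourneau and Petreczky [1] constructed such an embedding and suggested using it to apply the stability theory of polynomial systems to RNNs.

Their system $\mathscr R(\Sigma)$ is never asymptotically stable. The network state does not occur on its right-hand side, so no equilibrium is isolated. This could be a defect of one construction, since many systems realize the same input-output map. It raises two questions:

1. Does a stable RNN have some asymptotically stable rational realization?
2. Does a globally stable RNN have a globally asymptotically stable one?

We determine the activations for which the answers are always positive. Under the assumptions of Section II, our results are as follows.

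- If the activation is algebraic with one real branch, every network embeds into a polynomial system whose solutions all track network solutions exponentially fast, for every input. This preserves global stability.
- For every other activation, some globally stable network has no globally stable rational realization. The failure occurs for every stable accessible network with nonzero recurrent weights and real linearized spectrum, for almost every output matrix. For embeddings, the condition on the spectrum is unnecessary.
- For the tanh networks of [1], no stable network with a nonzero input-output map has even a locally stable rational realization.

The global obstruction is a parity argument. A second real branch forces the generic fibres of a certain polynomial map to have even Euler characteristic, while global stability makes one of them contractible. Inputs are essential here: Example 2 shows that the obstruction can vanish when there is only one input value.

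The embedding of [1] was extended to ODE-LSTMs in [2]. The closest work on stability is by Cai and Pogudin [3], continued in [4]. They lift polynomial differential equations to quadratic ones while preserving local exponential stability. Like them, we add multiples of the defining relations to the vector field, an idea that goes back to Baumgarte [5]. Hemery and Fages [6] showed that the steady-state functions stabilized by mass-action systems, on a domain of full dimension, are the algebraic ones. Their use of the minimal polynomial as a restoring force is one ingredient of our Lemma 3. Their necessity argument uses a continuum of steady states, whereas two input values suffice here. The parity theorem comes from real algebraic geometry [8], [9]. We know of no earlier characterization of globally stable polynomial embeddings.

Section II fixes the definitions. Section III states the classification and the construction, Section IV the obstructions, and Section V the application to tanh. The proofs are in the Appendix.

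## II. Basic definitions

### A. Preliminaries

We use the terminology of [7] for real algebraic and semialgebraic sets, and the following known results.

**(F1) Integral manifolds** [10], [11]. Let $\mathfrak g$ be the Lie algebra generated by analytic vector fields $g_\alpha$. Through each point passes a connected analytic submanifold $O$ with $T_vO=\mathfrak g(v)$ for all $v\in O$. Any two points of $O$ are joined by a composition of flows of the $g_\alpha$, with times of either sign.

**(F2) Growth and triviality** [7, §§2.6, 9.3]. A semialgebraic function that is bounded on bounded sets is bounded by a polynomial. The target of a continuous semialgebraic map has a finite semialgebraic partition such that the map is topologically trivial over each piece.

**(F3) Euler characteristics of fibres** [8]. If $h:V\to W$ is a polynomial map of real algebraic sets, there are polynomials $r_1,\dots,r_l$ such that
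$$\chi(h^{-1}(w))=\sum_{i=1}^l\operatorname{sgn}r_i(w)\qquad(w\in W).$$

**(F4) Poincaré–Dulac normal form** [12, §5]. Suppose that the linearization of an analytic vector field at an equilibrium has real negative eigenvalues $\lambda_i$. Then there are local analytic coordinates in which the $i$-th component of each solution is $e^{\lambda_it}$ times a polynomial in $t$.

### B. Recurrent neural networks

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is nonconstant, analytic and globally Lipschitz. The input set $\mathcal U\subset\mathbb R^m$ is finite and contains $0$ and at least one other point. Inputs are piecewise constant.

An RNN $\Sigma$ is a system
$$\dot x=f_u(x),\quad y=Cx,\quad x(0)=x_0\in\mathbb R^n,\qquad f_\alpha(x)=-Dx+\vec\sigma(Ax+B\alpha),\tag{1}$$
where $\vec\sigma$ applies $\sigma$ to each coordinate. The networks of [1] have $D=0$. We allow a leak matrix $D$ so that positive activations, such as the logistic function, can have equilibria. The input-output map of $\Sigma$ is denoted by $p$.

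**Definition 1.** The network is *stable* if $f_0(x_0)=0$ and the Jacobian $J=\partial f_0(x_0)$ is Hurwitz. It is *globally stable* if, in addition, every solution of $\dot x=f_0(x)$ tends to $x_0$. It is *accessible* if the Lie algebra generated by the $f_\alpha$ has rank $n$ at $x_0$.

A stable network is accessible whenever the pair $(J,f_\beta(x_0))$ is controllable for some $\beta\in\mathcal U$.

### C. Rational and polynomial systems

A *rational system* is a system
$$\dot v=g_u(v),\quad y=h(v),\quad v(0)=v_0$$
on $\Omega=\{q\ne0\}\subset\mathbb R^L$, where $q$ is a polynomial and the entries of $g_\alpha$ and $h$ lie in $\mathbb R[v,1/q]$. It is *polynomial* if $q=1$.

**Definition 2.** A rational system is a *realization* of $\Sigma$ if, for every input $u$, its solution exists in $\Omega$ for all $t\ge0$ and has output $p(u)$. It is an *embedding* if there is also a continuous map $F:\mathbb R^n\to\Omega$, with $F(x_0)=v_0$ and $h(F(x))=Cx$, that sends every solution of $\dot x=f_u(x)$ to a solution of $\dot v=g_u(v)$.

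We use the same terms when $Cx$ is replaced by an analytic output $H(x)$.

**Definition 3.** A realization is *stable* if its zero-input solution tends to an asymptotically stable equilibrium $e\in\Omega$ of $g_0$. It is *globally stable* if, in addition, every solution of $\dot v=g_0(v)$ starting in $\Omega$ stays there and tends to $e$.

**Remark 1.** In [1], denominators are cleared and may vanish along solutions. We must exclude this, since otherwise $\dot v=-v$, $v_0=0$, $yv=v$ would be a stable realization of every map.

## III. Embeddings that preserve stability

The function $\sigma$ is *algebraic* if $P(z,\sigma(z))\equiv0$ for an irreducible $P\in\mathbb R[z,s]$, called its minimal polynomial.

**Definition 4.** The function $\sigma$ has *one real branch* if it is algebraic and, for all but finitely many real $z$, the only real root of $P(z,\cdot)$ is $\sigma(z)$.

**Example 1.** Rational activations have one real branch, as does the inverse of $s\mapsto s+s^3$. Now consider
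$$\sigma_\gamma(z)=\frac{z}{(1+z^2)^\gamma},\qquad 0<\gamma\le\tfrac12.$$
Continuation around $z=i$ multiplies $\sigma_\gamma$ by $e^{-2\pi i\gamma}$, so it is not algebraic for irrational $\gamma$. If $\gamma=a/b$ in lowest terms, it satisfies $s^b(1+z^2)^a=z^b$. For odd $b$ this equation has only one real root. For even $b$, the function $-\sigma_\gamma$ is a second real branch.

**Lemma 1.** If $\sigma$ has one real branch and a finite limit at one end of $\mathbb R$, then it has the same limit at the other end.

Thus no bounded sigmoid and no smoothed rectifier has one real branch. Our main result is the following.

**Theorem 1 (Classification of activations).** Under Assumption 1, the following statements about networks with activation $\sigma$ are equivalent.

1. $\sigma$ has one real branch.
2. Every globally stable network has a globally stable polynomial embedding.
3. Every globally stable network has a globally stable rational realization.
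4. Some stable accessible network with $A\neq0$ and $C=I$ has a globally stable rational embedding.

If the word "globally" is deleted, each of statements 2–4 is equivalent to algebraicity of $\sigma$. If $\sigma'(0)>0$ and $z\sigma(z)>0$ for $z\ne0$, both equivalences also hold within the class $D=0$.

The construction needs two lemmas. The first is a version of the Artin–Mazur description of algebraic analytic functions [13].

**Lemma 2.** Let $\sigma$ be algebraic. There are algebraic analytic functions $\xi=(\xi_1,\dots,\xi_N)$ on $\mathbb R$, with graph $\Gamma\subset\mathbb R^{1+N}$, and polynomial maps $\Xi$ and $\eta$, such that:

- $\xi_1=\sigma$ and $\xi'(z)=\Xi(z,\xi(z))$;
- $X=\{\eta=0\}$ is a one-dimensional manifold containing $\Gamma$, and $d\eta$ has rank $N$ on $X$;
- if $\sigma$ has one real branch, then so does each $\xi_i$, and $X=\Gamma$.

**Lemma 3 (A polynomial restoring force).** Given a finite subset of $\Gamma$, there is a polynomial map $G:\mathbb R^{1+N}\to\mathbb R^N$ that vanishes on $\Gamma$ and satisfies
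$$\langle G(z,\zeta),\,\zeta-\xi(z)\rangle\ge|\zeta-\xi(z)|^2\tag{2}$$
near that subset. If $\sigma$ has one real branch, $G$ can be chosen so that (2) holds everywhere.

**Definition 5.** Put $z_{j\beta}=(Ax+B\beta)_j$ for $1\le j\le n$ and $\beta\in\mathcal U$. The polynomial system $\mathscr P(\Sigma)$ has state $v=(x,(\zeta^{j\beta}))$, with $\zeta^{j\beta}\in\mathbb R^N$, and output $Cx$. When $u(t)=\alpha$, its equations are
$$\begin{aligned}\dot x_j&=-(Dx)_j+\zeta_1^{j\alpha},\\ \dot\zeta^{j\beta}&=\Xi(z_{j\beta},\zeta^{j\beta})\,(A\dot x)_j-\Lambda(v)\,G(z_{j\beta},\zeta^{j\beta}),\end{aligned}\tag{3}$$
where $\Lambda$ is a polynomial gain. The initial state is $F(x_0)$, where $F(x)=(x,(\xi(z_{j\beta})))$.

For $\Lambda=0$ this is essentially the system of [1]. Since $G$ vanishes on $\Gamma$, it is an embedding for every $\Lambda$. Let $\varepsilon$ be the vector with blocks $\varepsilon^{j\beta}=\zeta^{j\beta}-\xi(z_{j\beta})$.

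**Theorem 2 (Construction).**

(a) If $\sigma$ is algebraic and $\Sigma$ is stable, then $G$ and $\Lambda$ can be chosen so that $\mathscr P(\Sigma)$ is stable.

(b) Let $\sigma$ have one real branch and let $\Sigma$ be any network. Let $\ell$ be a common Lipschitz constant of the $f_\alpha$, and let $\lambda>\ell$. Then $G$ and $\Lambda$ can be chosen with the following property. For every input and every initial state, the solution of (3) exists for all $t\ge0$, and some solution $\bar x$ of the network equation with the same input satisfies
$$|\varepsilon(t)|\le e^{-\lambda t}|\varepsilon(0)|,\qquad |x(t)-\bar x(t)|\le\frac{e^{-\lambda t}}{\lambda-\ell}\,|\varepsilon(0)|.\tag{4}$$
If $\Sigma$ is globally stable, so is $\mathscr P(\Sigma)$.

## IV. Obstructions to stable realizations

### A. The variety attached to a stable realization

Consider a stable realization of a stable network with analytic output $H$. After adjoining the coordinate $1/q$, we may assume that $g_\alpha$ and $h$ are polynomial and that $\Omega$ is an invariant algebraic set. Let $O\subset\Omega$ be an integral manifold through $e$, as in (F1), and let $V\subset\Omega$ be its Zariski closure.

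**Lemma 4.** The set $V$ is irreducible and invariant, and $O$ is a neighbourhood of $e$ in $V$. If the realization is globally stable, $V$ is a connected analytic manifold.

For a word $\omega$ over $\mathcal U$, write $\mathcal L_\omega$ for the corresponding iterated Lie derivative in either system.

**Lemma 5.** We have $\mathcal L_\omega h(e)=\mathcal L_\omega H(x_0)$ for every $\omega$. Every analytic relation among finitely many $\mathcal L_\omega H$ near $x_0$ also holds among the corresponding $\mathcal L_\omega h$ on $V$ near $e$.

**Proposition 1.** Let $\Sigma$ be stable and accessible. Let $H:\mathbb R^n\to\mathbb R^k$ be an injective analytic immersion, and let $W$ be the Zariski closure of its image.

(a) If the output $H$ has a stable realization, then $\dim W=n$.

(b) Suppose that it has a globally stable realization, and that either this realization is an embedding or all eigenvalues of $J$ are real. Then $W\setminus H(\mathbb R^n)$ is not Zariski dense in $W$.

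### B. Consequences for individual networks

**Theorem 3 (Obstruction).** Fix the state equation and initial state of a stable accessible network with $A\neq0$. In each case below there is a proper linear subspace $E$ of row vectors such that the required system exists exactly when all rows of $C$ lie in $E$.

(a) $\sigma$ is not algebraic, and a stable realization is required.

(b) $\sigma$ does not have one real branch, and a globally stable embedding is required.

(c) $\sigma$ does not have one real branch, all eigenvalues of $J$ are real, and a globally stable realization is required.

In particular, the required system does not exist for $C=I$, or for almost every scalar output.

**Example 2 (The second input value matters).** Let $\sigma(z)=z/\sqrt{1+z^2}$, and consider $\dot x=\sigma(-x+u)$, $y=x$, $x_0=0$. If only $u=0$ is allowed, put $w=x/\sqrt{1+\sqrt{1+x^2}}$. Then $1+w^2=\sqrt{1+x^2}$, and
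$$\dot x=-\frac{x}{1+w^2},\qquad \dot w=-\frac{w(2+w^2)}{2(1+w^2)^2}.$$
This embedding is globally stable on $\mathbb R^2$, with Lyapunov function $x^2+w^2$. For $\mathcal U=\{0,1\}$, Theorem 3(c) excludes globally stable realizations of every dimension, although stability is still required only for $u=0$.

## V. Application: the hyperbolic tangent

Besides $p$, the paper [1] studies the map $\hat p$ with output $(Cf_\alpha(x))_{\alpha\in\mathcal U}$, which is realized by its auxiliary system. For tanh, the local obstruction applies to $p$ without any genericity assumption. Passing to $\hat p$ removes the local obstruction but leaves the global one.

**Theorem 4.** Let $\Sigma$ be stable, with $\sigma=\tanh$ and $D=0$.

(a) If $p\neq0$, then $p$ has no stable rational realization.

(b) The map $\hat p$ has a stable rational realization. If $\Sigma$ is accessible, $C=I$ and all eigenvalues of $A$ are real, it has no globally stable one.

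## VI. Conclusions

Under Assumption 1, polynomial embeddings can always preserve local stability exactly when the activation is algebraic, and global stability exactly when it has one real branch. The negative results concern asymptotic stability of the larger system. They do not exclude Lyapunov arguments that use inequalities valid on the embedded network states.

We do not know whether Theorem 3(c) remains true for complex eigenvalues. This does not affect Theorem 1 or the results on embeddings.

## Appendix: Proofs

**Proof of Lemma 1.** For large $z>0$, write $\sigma(z)=\varphi(z^{-1/k})$, where $\varphi$ is a real meromorphic germ at $0$ and $k$ is minimal. Then $P(\tau^{-k},\varphi(\tau))=0$ for small $\tau$ of both signs. If $k$ were even, minimality would imply that $\varphi$ is not even, and $\varphi(-\tau)$ would be a second real root. So $k$ is odd. Uniqueness of the real root now gives $\sigma(\tau^{-k})=\varphi(\tau)$ for small negative $\tau$ as well. If either limit is finite, $\varphi$ has no pole, and both limits equal $\varphi(0)$. ∎

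**Proof of Lemma 2.** The field $\mathbb K=\mathbb R(z,\sigma)$ consists of meromorphic functions on $\mathbb R$ and is closed under differentiation. Let $S$ be the integral closure of $\mathbb R[z,\sigma]$ in $\mathbb K$. It is a finitely generated $\mathbb R$-algebra and a Dedekind domain.

Fix $z_0\in\mathbb R$. The elements of $\mathbb K$ without a pole at $z_0$ form a proper valuation ring. This ring contains $S$, and hence the localization of $S$ at the ideal of functions vanishing at $z_0$. That localization is a discrete valuation ring of $\mathbb K$, so the two rings coincide. In particular, the localization is closed under differentiation.

It follows that the ideal $\{b\in S: b\theta'\in S\text{ for all }\theta\in S\}$ has no common zero on $\mathbb R$. Let $\Delta$ be the sum of squares of a finite set of its generators. The ring $S[1/\Delta]$ is finitely generated, regular and closed under differentiation, and its elements are analytic on $\mathbb R$.

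Choose generators $\xi_1=\sigma,\xi_2,\dots,\xi_N$ of this ring over $\mathbb R[z]$. By adding suitable real multiples of $\sigma$ to $\xi_2,\dots,\xi_N$, arrange that each $\xi_i$ is a primitive element of $\mathbb K$ over $\mathbb R(z)$. Let the entries of $\eta$ generate the ideal of relations among $z,\xi$. Closure under differentiation gives the first assertion, and the Jacobian criterion gives the second.

The rings $\mathbb R[z,\xi]$ and $\mathbb R[z,\xi_i]$ coincide after inverting a nonzero polynomial in $z$. Their curves therefore have equally many real points above all but finitely many $z$, and they have finitely many above every $z$. If $\sigma$ has one real branch, then so does each $\xi_i$, and $X\setminus\Gamma$ is finite. Since $\Gamma$ is closed and $X$ has no isolated points, $X=\Gamma$. ∎

**Proof of Lemma 3.** Write $\varepsilon=\zeta-\xi(z)$.

*Step 1: compact sets.* The graph $\Gamma$ is open in $X$, so $U=\mathbb R^{1+N}\setminus(X\setminus\Gamma)$ is open. We claim that $\varepsilon=M\eta$ on $U$ for a continuous matrix $M$. We have
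$$\eta(z,\zeta)=\Big(\int_0^1\partial_\zeta\eta(z,\xi(z)+t\varepsilon)\,dt\Big)\varepsilon.$$
On $\Gamma$ the matrix in parentheses has rank $N$, because $\partial_z\eta=-\partial_\zeta\eta\,\xi'$ there. Near $\Gamma$ we may therefore take a left inverse for $M$. Off $X$ we may take $\varepsilon\eta^T/|\eta|^2$. A partition of unity proves the claim.

On a compact set $\mathcal K\subset U$ we have $|\eta|\le c|\varepsilon|$ for some $c>0$. Choose a polynomial matrix $\tilde M$ with $\|\tilde M-2M\|\le1/c$ on $\mathcal K$, and put $G^1=\tilde M\eta$. Then $G^1$ vanishes on $\Gamma$, and $|G^1-2\varepsilon|\le|\varepsilon|$ on $\mathcal K$. So (2) holds on $\mathcal K$. This proves the first assertion.

*Step 2: the whole space.* Suppose that $\sigma$ has one real branch, so that $U=\mathbb R^{1+N}$. Factor the minimal polynomial of $\xi_i$ as
$$P_i(z,\zeta_i)=m_i(z,\zeta_i)\,\varepsilon_i,$$
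with $m_i$ analytic. Off the graph of $\xi_i$, the function $m_i$ has finitely many zeros, by Lemma 2. On the graph it equals $\partial_{\zeta_i}P_i$, which also has finitely many zeros there. The complement of a finite subset of the plane is connected, so we may choose the sign of $P_i$ such that $m_i\ge0$. The map $G^0=(P_1,\dots,P_N)$ then satisfies
$$\langle G^0,\varepsilon\rangle=\sum_i m_i\varepsilon_i^2\ge0.$$

Call a point *good* if $|\varepsilon|^2\le c\langle G^0,\varepsilon\rangle$ near it for some $c$. A point is good if all $m_i$ are positive there, or if some $P_i$ is nonzero there. At any other point, $z$ lies in a fixed finite set and each $\zeta_i$ is a root of $P_i(z,\cdot)$. So all but finitely many points are good.

Let $\mathcal K$ be a closed ball with the exceptional points in its interior, and take $G^1$ from Step 1. Outside $\mathcal K\cup\Gamma$, the function
$$\frac{|\varepsilon|^2-\langle G^1,\varepsilon\rangle}{\langle G^0,\varepsilon\rangle}$$
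is semialgebraic. It is bounded on bounded sets, because its numerator is locally $O(|\varepsilon|^2)$ and every point in the closure of its domain is good. By (F2), it is bounded by a polynomial $\mu$, which we may take to be nonnegative everywhere. Then $G=G^1+\mu G^0$ satisfies (2) everywhere. ∎

**Proof of Theorem 2.** From (3),
$$\dot\varepsilon^{j\beta}=\big[\Xi(z_{j\beta},\zeta^{j\beta})-\Xi(z_{j\beta},\xi(z_{j\beta}))\big](A\dot x)_j-\Lambda\,G(z_{j\beta},\zeta^{j\beta}).$$
Since $\xi$ has polynomial growth and $\mathcal U$ is finite, the first term has norm at most $\Lambda_0(v)|\varepsilon^{j\beta}|$ for a single polynomial $\Lambda_0\ge0$. Put $\Lambda=\Lambda_0+\lambda$, with any $\lambda>0$ in case (a). Wherever (2) holds for all blocks,
$$\frac{d}{dt}|\varepsilon|^2\le-2\lambda|\varepsilon|^2,\qquad \dot x=f_u(x)+\delta,\quad|\delta|\le|\varepsilon|.\tag{5}$$

For (a), choose $G$ so that (5) holds near $F(x_0)$. In the coordinates $(x,\varepsilon)$, the zero-input linearization is block triangular. One diagonal block is $J$, and the other has symmetric part at most $-\lambda I$. So it is Hurwitz.

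For (b), choose $G$ so that (5) holds everywhere. This gives the first bound in (4). Since the $f_\alpha$ are globally Lipschitz, $x$ cannot escape in finite time, and therefore neither can $v$.

Let $\psi_{t,s}$ be the transition map of the network from time $s$ to time $t$. Its derivative has norm at most $e^{\ell|t-s|}$. For $s\ge t$, apart from switching times,
$$\Big|\frac{d}{ds}\psi_{t,s}(x(s))\Big|=\big|\partial\psi_{t,s}(x(s))\,\delta(s)\big|\le e^{\ell(s-t)}e^{-\lambda s}|\varepsilon(0)|.$$
Hence $\bar x(t)=\lim_{s\to\infty}\psi_{t,s}(x(s))$ exists, and $\bar x(t)=\psi_{t,0}(\bar x(0))$. Integration over $[t,\infty)$ gives the second bound in (4).

If $\Sigma$ is globally stable and $u=0$, then (4) gives $v(t)\to F(x_0)$. Local stability follows as in (a). ∎

**Proof of Lemma 4.** The ideal of polynomials vanishing on $O$ is prime, because $O$ is connected and analytic. It is preserved by the $g_\alpha$, because they are tangent to $O$. Thus $V$ is irreducible and, by Taylor expansion in time, invariant under their flows in both directions.

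Being Zariski dense, $O$ contains a nonsingular point of $V$. By (F1), a composition of flows carries this point to $e$. This composition is a local analytic diffeomorphism preserving $V$, so near $e$ the set $V$ is an analytic manifold of dimension $\dim V$.

Let $d=\dim O$. All minors of order $d+1$ formed from elements of $\mathfrak g$ vanish on $O$, hence on $V$. So $\mathfrak g$ has constant rank $d$ on $V$ near $e$. If $d<\dim V$, the Frobenius theorem gives a local first integral of $g_0$ on $V$ with nonzero differential at $e$. But solutions starting close enough to $e$ remain in its domain and tend to $e$, so it is constant near $e$. This contradiction shows that $d=\dim V$, and hence $O$ is a neighbourhood of $e$ in $V$.

Under global stability, the flow of $g_0$ carries each point of $V$ into an arbitrarily small neighbourhood of $e$. So $V$ is an analytic manifold everywhere, and it is connected. ∎

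**Proof of Lemma 5.** Apply the input $0$ up to time $T$, followed by any finite sequence of constant inputs. At time $T$ the network is still at $x_0$. Differentiating the output with respect to the later dwell times gives $\mathcal L_\omega h(v(T))=\mathcal L_\omega H(x_0)$. Letting $T\to\infty$ proves the first claim.

By the chain rule, the iterated Lie derivatives at $e$ of an analytic expression in the $\mathcal L_\omega h$ equal those at $x_0$ of the same expression in the $\mathcal L_\omega H$. For a relation, they all vanish. Near $e$, the manifold $O$ is parametrized by a composition of flows of elements of $\mathfrak g$. In this parametrization the expression has zero Taylor series, so it vanishes on $O$ near $e$. Lemma 4 completes the proof. ∎

**Proof of Proposition 1.** The set $W$ is irreducible, since $H$ is analytic on a connected domain.

*Step 1: a local projection onto the network.* Let $R$ be an analytic left inverse of $H$, defined near $H(x_0)$, and put $\rho=R\circ h$. By Lemma 5, on $V$ near $e$,
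$$h=H\circ\rho,\qquad \mathcal L_\alpha\rho=f_\alpha\circ\rho.$$
Thus $\rho$ relates $g_\alpha$ to $f_\alpha$, and likewise their brackets. By accessibility, $\rho$ is a submersion at $e$.

The image under $h$ of a small semialgebraic neighbourhood of $e$ in $V$ is semialgebraic. It lies in $H(\mathbb R^n)$ and contains the image of a neighbourhood of $x_0$. It therefore has dimension $n$, and by analyticity its Zariski closure is $W$. This proves (a).

*Step 2: a global projection.* Now assume global stability. Let $\phi_t$ and $\psi_t$ be the flows of $g_0$ and $f_0$. The latter is defined for all real $t$. For $v\in V$, the point $\psi_{-t}(\rho(\phi_t v))$ is defined and independent of $t$ for large $t$, locally uniformly in $v$. This extends the germ of $\rho$ to an analytic map $V\to\mathbb R^n$ with $\rho\circ\phi_t=\psi_t\circ\rho$. Since $V$ is a connected analytic manifold, $h=H\circ\rho$ on all of $V$.

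From now on, regard $h$ as a polynomial map $V\to W$. Its fibre over $H(x)$ is $\rho^{-1}(x)$, and its other fibres are empty.

*Step 3: parity.* Suppose that $W\setminus H(\mathbb R^n)$ is Zariski dense. Take $r_1,\dots,r_l$ from (F3), discarding those that vanish identically on $W$. Their product is nonzero at some point of $W\setminus H(\mathbb R^n)$. The fibre there is empty, so $l$ is even.

Take the partition of $W$ given by (F2). For each piece $T$, the set $\overline T\setminus T$ has dimension less than $n$. Choose a polynomial $r_0$ that vanishes on these sets but not identically on $W$, and put $r=r_0r_1\cdots r_l$. Each connected component of $W\setminus\{r=0\}$ lies in one piece, so $h$ is trivial over it. The analytic function $Q=r\circ H$ is not identically zero, and
$$Q(x)\neq0\ \Longrightarrow\ \chi(\rho^{-1}(x))\text{ is even}.\tag{6}$$
We contradict (6) in each of the two cases.

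*Step 4: embeddings.* Here $e=F(x_0)$, and $F(\mathbb R^n)$ is invariant under the flows of the $g_\alpha$ in both directions. By (F1) it contains $O$. Every point of $V$ flows into $O$, so it contains $V$. Since $h\circ F=H$ is injective, $h$ is injective on $V$. The fibres of $\rho$ over a neighbourhood of $x_0$ are therefore single points, contradicting (6).

*Step 5: real spectrum.* Choose a zero-input solution $x(t)\to x_0$ with $Q(x(0))\neq0$. In the coordinates of (F4), the Taylor series of $Q$ gives, for large $t$, a convergent expansion
$$Q(x(t))=\sum_\mu e^{-\mu t}R_\mu(t).$$
Here $\mu$ runs through a subset of $[0,\infty)$ without accumulation points, and the $R_\mu$ are polynomials. They are not all zero, since $Q(x(t))$ is analytic in $t$ and nonzero at $0$. The Taylor terms of degree at least $M$ contribute $O(e^{-cMt})$, with $c>0$ independent of $M$. Hence the nonzero term with least $\mu$ dominates, and $Q(x(t))\ne0$ for all large $t$.

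Choose a neighbourhood $\mathcal N$ of $e$ in $V$ on which $\rho$ is equivalent to a projection $\mathcal N_0\times\text{(ball)}\to\mathcal N_0$, where $\mathcal N_0$ is a neighbourhood of $x_0$. After a time shift, $Q(x(t))\ne0$ and $x(t)\in\mathcal N_0$ for all $t\ge0$. The fibre $Y=\rho^{-1}(x(0))$ is nonempty. The curve $H(x(t))$ stays in one component $T$ of $W\setminus\{r=0\}$. Triviality over $T$ gives a continuous map $\tau:h^{-1}(T)\to Y$ that is the identity on $Y$.

Let $Y'\subset Y$ be compact. Attraction to $e$ is uniform on compact sets, so $\phi_{t_1}(Y')\subset\mathcal N$ for some $t_1$. The maps $\tau\circ\phi_t$, $0\le t\le t_1$, deform the inclusion $Y'\to Y$ into a map that factors through the ball $\mathcal N\cap\rho^{-1}(x(t_1))$. So every compact subset of $Y$ contracts in $Y$. Thus $Y$ has the homology of a point, and $\chi(Y)=1$. This contradicts (6). ∎

**Proof of Theorem 3.** Let $E$ be the set of rows $c$ for which the output $cx$ has a system of the required kind. Connecting systems in parallel preserves stability, global stability and the embedding property. So $E$ is a linear subspace, and the required system exists for $C$ exactly when the rows of $C$ lie in $E$. It remains to exclude $C=I$.

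Suppose that such a system exists for $C=I$, and let $a_j$ be a nonzero row of $A$. Adding the output $\mathcal L_0h_j+(Dh)_j$ gives a system of the same kind for
$$H(x)=(x,\sigma(a_jx)).$$
Use linear coordinates whose first member is $z=a_jx$. The image of $H$ becomes $\operatorname{graph}(\sigma)\times\mathbb R^{n-1}$. By Proposition 1(a), the graph is not Zariski dense in the plane. So $\sigma$ is algebraic, which proves (a).

By Bézout's theorem and irreducibility of $P$, every infinite subset of $\{P=0\}$ is Zariski dense in that set. Hence $W=\{P=0\}\times\mathbb R^{n-1}$. If $\sigma$ does not have one real branch, infinitely many points of $\{P=0\}$ lie off the graph. Then $W\setminus H(\mathbb R^n)$ is Zariski dense in $W$. In cases (b) and (c), this contradicts Proposition 1(b). ∎

**Proof of Theorem 1.** Consider the one-neuron network
$$\dot x=-dx+\sigma(x+Bu),\qquad y=x,$$
where $d$ exceeds the Lipschitz constant of $\sigma$. It is globally stable at its unique zero-input equilibrium $x_0$. Choose $B$ such that $\sigma(x_0+B\beta)\neq\sigma(x_0)$ for some $\beta\in\mathcal U$. The network is then accessible, and its spectrum is real.

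Theorem 2(b) gives $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate, and the network above gives $2\Rightarrow4$. Theorem 3(c), applied to that network, gives $3\Rightarrow1$. Theorem 3(b) gives $4\Rightarrow1$.

The local equivalences follow in the same way from Theorems 2(a) and 3(a). For $D=0$, under the stated sign conditions, use instead the network $\dot x=\sigma(-x+Bu)$ with $x_0=0$ and $B\beta\neq0$. ∎

**Proof of Theorem 4.** Stability forces $J=A$ and $x_0=0$, so $A$ is invertible. In the coordinates $w_j=e^{2(Ax)_j}$, the state equation is
$$\dot w_j=2w_j\sum_l a_{jl}\,\frac{e^{2(Bu)_l}w_l-1}{e^{2(Bu)_l}w_l+1}.$$
This is a stable rational system, and the outputs $Cf_\alpha(x)$ are rational in $w$ with the same denominators. So $\hat p$ has a stable realization.

If $C=I$, one block of $\hat p$ is the output $H(x)=\vec\sigma(Ax)$. This map is a diffeomorphism onto $(-1,1)^n$, whose complement is Zariski dense in $\mathbb R^n$. Proposition 1(b) gives the rest of (b).

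For (a), suppose that $p$ has a stable realization, and connect it in parallel with the $w$-system. This gives a stable realization of the output $(y,w)$. By Lemma 5, $y=\frac12CA^{-1}\log w$ on its variety $V$ near $e$. This neighbourhood is Zariski dense in $V$, so each component of $y$ satisfies an identity of rational differential forms
$$dy_i=\sum_jc_{ij}\,\frac{dw_j}{w_j}$$
with constant coefficients.

We finish with the classical comparison of poles, as in [14]. On a nonsingular complex projective model of $V$, the right side has at most simple poles. The differential of a nonconstant rational function has a pole of order at least two. So $y$ is constant on $V$, equal to $Cx_0=0$. By Lemma 5, all iterated Lie derivatives of $Cx$ vanish at $0$. Analyticity in the dwell times gives $p=0$. ∎
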